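# Guaranteed Needs and the Limits of Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Moreno-Ternero characterized the continuous, impartial and additive rules for redistributing income among $n$ agents with needs. Only one of them covers all needs whenever society can afford to, and it taxes away every income difference. We determine exactly how far additivity must be relaxed to do better. We count the classes into which the affordable problems must be sorted for a rule to be additive within each class.

Consider continuous rules that cover affordable needs and reward higher income when needs are uniform and nobody is needy. The minimum number of classes is $n(n+1)/2$. It rises to $2^n-1$ under equal treatment of equals, and to the number of weak orders on $n$ agents if poverty traps are excluded. We also characterize the impartial rule that attains $2^n-1$ and makes no transfers when nobody is needy. Further results concern anonymous rules with few classes, and claims problems.

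## 1 Introduction

A tax system should not treat people differently according to whether their accounts are settled once or twice a year. *Additivity* formalizes this demand. Martínez and Moreno-Ternero (2024), henceforth MM, study it in a model where each agent has an income and a need. Together with *continuity* and *equal treatment of equals*, it characterizes the affine combinations of laissez faire, full redistribution and need-adjusted full redistribution. These are linear tax systems.

MM protect needs through a lower bound that applies only when every agent already earns what she needs. This premise fails in their own data, where 10.7% of households fall short. It is natural to require instead that needs be covered whenever *aggregate* income suffices. But then only need-adjusted full redistribution survives, and an agent who earns more than an otherwise identical agent gains nothing by it. Arribillaga et al. (2026) meet a similar collapse in hierarchical ventures and return to the weaker bound. The proportional rule of Martínez and Moreno-Ternero (2025) covers affordable needs, but it also erases income differences.

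We keep the stronger guarantee and ask how much additivity can be saved. Say that a rule is *$m$-additive* if problems can be sorted into $m$ classes, or *regimes*, so that additivity holds for any two problems in the same regime. The regimes are arbitrary sets and may be tailored to the rule. The case $m=1$ is MM's axiom.

Our main results concern continuous rules that guarantee needs and satisfy a weak incentive condition, which we call *reward*. With equal treatment of equals, $2^n-1$ regimes are necessary and sufficient. If the rule must also leave incomes alone when nobody is needy, exactly one rule attains this number on the affordable problems (Theorem 1). Excluding poverty traps raises the minimum to the number of weak orders on the agents, which exceeds $n!$ (Theorem 2). Dropping equal treatment of equals lowers it to exactly $n(n+1)/2$ (Theorem 3). Impartiality thus makes the difference between quadratic and exponential growth.

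Two further results complete the analysis. First, we drop the guarantee and ask how far MM's main characterization extends. For anonymous continuous rules and $n\ge9$, it holds unchanged with $n-1$ regimes. For $r\le n/4$, fewer than $\binom nr$ regimes still force a single linear tax, up to a common lump sum, on all but $r-1$ agents in each problem. This threshold is tight within a factor $3/2$ (Theorem 4). Second, we turn to claims problems. There, constrained equal awards and constrained equal losses are exactly the continuous and impartial rules with the fewest regimes (Theorem 5).

The closest earlier work restricts additivity to pairs of problems specified in advance, as Schmeidler (1986) does with comonotonic pairs. No claims rule is fully additive (Bergantiños and Méndez-Naya, 2001; see also Bergantiños and Vidal-Puga, 2004). Particular restrictions, combined with other axioms, characterize the minimal overlap rule (Alcalde et al., 2010) and constrained equal losses (García-Segarra and Ginés-Vilar, 2022). We instead minimize over all ways of sorting problems, and we know of no earlier quantitative bounds of this kind.

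Several tools are borrowed. Our count resembles the chromatic number of an invisibility graph (Matoušek and Valtr, 1999). The rule in Theorem 2 projects onto a permutohedron, a device that Blondel et al. (2020) use for ranking. The lower bound in Theorem 3 uses the Borsuk–Ulam theorem. Theorem 4 adapts the orbit-counting idea that Yannakakis (1991) applied to symmetric linear programs.

Section 2 sets out the model and Section 3 the main results. Sections 4 and 5 treat linear taxation and claims problems. Section 6 discusses scope and open questions. The proofs are in the Appendix.

## 2 The model

Fix a set of **agents** $N=\{1,\dots,n\}$, with $n\ge2$. A **problem** is a pair $(y,z)\in\mathcal D=\mathbb R^n\times\mathbb R^n_+$ of **income** and **need** profiles, with aggregates $Y$ and $Z$. Agent $i$ is **needy** if $y_i<z_i$. Needs are **uniform** if all $z_i$ are equal. The set of **affordable** problems is
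$$\mathcal S=\{(y,z)\in\mathcal D: Y\ge Z\}.$$
A **rule** is a map $R:\mathcal D\to\mathbb R^n$ with $\sum_iR_i(y,z)=Y$.

We use three standard axioms.

**Equal treatment of equals.** If $(y_i,z_i)=(y_j,z_j)$, then $R_i(y,z)=R_j(y,z)$.

**Anonymity.** Permuting the pairs $(y_i,z_i)$ permutes the allocation in the same way.

**Continuity.** $R$ is a continuous map.

MM's focal rules are $R^L_i=y_i$, $R^F_i=Y/n$ and $R^A_i=z_i+(Y-Z)/n$. The family they characterize is
$$R^\lambda=\lambda_1R^L+\lambda_2R^F+(1-\lambda_1-\lambda_2)R^A,\qquad\lambda\in\mathbb R^2 .$$

The next axiom extends their needs lower bound from the problems with $y\ge z$ to all affordable problems.

**Needs guarantee.** If $Y\ge Z$, then $R(y,z)\ge z$.

We consider three incentive axioms. The first is a strict form of MM's order preservation for uniform needs, imposed only when nobody is needy. Each of the other two implies it.

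**Reward.** If needs are uniform, $y\ge z$ and $y_i>y_j$, then $R_i(y,z)>R_j(y,z)$.

**No poverty trap.** If needs are uniform, $Y>Z$ and $y_i>y_j$, then $R_i(y,z)>R_j(y,z)$.

**Non-interference.** If $y\ge z$, then $R(y,z)=y$.

Our relaxation of additivity makes sense for any map on a convex cone $K$.

**$m$-additivity on $K$.** There are $m$ sets, called **regimes**, whose union is $K$, such that $R(p+q)=R(p)+R(q)$ whenever $p$ and $q$, not necessarily distinct, lie in the same regime.

Let $\chi(R)$ be the least $m$ for which $R$ is $m$-additive on $\mathcal S$, and let $\chi(R)=\infty$ if there is none. A lower bound on $\chi(R)$ also bounds the number of regimes needed on $\mathcal D$.

The collapse mentioned in the Introduction is immediate. Let $\mathbf 1=(1,\dots,1)$ and $a=(Y-Z)/n\ge0$. If $\chi(R)=1$, then needs guarantee and equal treatment of equals give
$$R(y,z)=R(y-a\mathbf 1,z)+R(a\mathbf 1,0)=z+a\mathbf 1=R^A(y,z).$$

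We now define three rules that avoid it. All three equal $R^A$ when $Y<Z$. For an affordable problem, write $x=y-z$ and $X=Y-Z$.

The first rule lifts the needy to their needs. Everybody else pays the same levy, subject to not becoming needy.

**Constrained equal levy** ($R^C$). $R^C_i(y,z)=z_i+\max\{x_i-\tau,0\}$, where $\tau$ balances the budget.

For the second, let $\omega_k=\frac{2(n-k)}{n(n-1)}$. Let $\Pi$ be the convex hull of all permutations of $(\omega_1,\dots,\omega_n)$.

**Order-preserving projection** ($R^O$). $R^O(y,z)=z+u$, where $u$ is the point of $X\Pi$ nearest to $x$ in Euclidean distance.

The third rule treats agents according to their labels. It gradually spreads the surplus or deficit of agent $n$ equally over agents $1,\dots,n-1$. It then does the same with the resulting balance of agent $n-1$, and so on. It stops as soon as nobody is needy. Formally, write $[k]=\{1,\dots,k\}$ and $x(S)=\sum_{i\in S}x_i$. For nonempty $S\subseteq N$, let
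$$(P_Sx)_i=\begin{cases}x_i+x(N\setminus S)/|S| & \text{if } i\in S,\\ 0&\text{if } i\notin S.\end{cases}$$

**Sequential pooling** ($R^P$). $R^P(y,z)=z+u$, where $u$ is the first nonnegative point on the polygonal path through $x=P_{[n]}x,\ P_{[n-1]}x,\ \dots,\ P_{[1]}x$.

## 3 Lower bounds and a characterization

We begin with rules that satisfy the other two axioms of MM's main theorem.

**Theorem 1.** *Let $R$ satisfy equal treatment of equals, continuity, needs guarantee and reward.*

*(a) $\chi(R)\ge2^n-1$. The rule $R^C$ satisfies these axioms and non-interference, and $\chi(R^C)=2^n-1$.*

*(b) If $R$ also satisfies non-interference and $\chi(R)=2^n-1$, then $R=R^C$ on $\mathcal S$.*

Part (a) gives the exact cost of repairing the family $\delta R^L+(1-\delta)R^A$ in MM's Theorem 2(b). Fix $\delta\in(0,1]$ and keep that rule wherever $y\ge z$. Every extension satisfying continuity, equal treatment of equals and needs guarantee has at least $2^n-1$ regimes on $\mathcal S$. The extension $\delta R^C+(1-\delta)R^A$ attains this number. It also shows that non-interference cannot be dropped from part (b).

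Under $R^C$, two needy agents with equal needs end up equal, whatever they earn. Removing this trap requires many more regimes. Let $\operatorname{Fub}(n)$ be the number of weak orders on $N$, known as the Fubini or ordered Bell number.

**Theorem 2.** *If $R$ satisfies continuity, needs guarantee and no poverty trap, then $\chi(R)\ge\operatorname{Fub}(n)$. The rule $R^O$ satisfies these axioms and anonymity, and attains the bound.*

One might attribute the bound in Theorem 1 to the $2^n-1$ possible sets of needy agents. The next result refutes this explanation.

**Theorem 3.** *If $R$ satisfies continuity, needs guarantee and reward, then $\chi(R)\ge n(n+1)/2$. The rule $R^P$ satisfies these axioms and non-interference, and attains the bound.*

The table collects the minima among continuous rules that guarantee needs.

| Additional axioms | Minimum of $\chi$ | $n=3$ | $n=10$ | Attained by |
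|---|---|---|---|---|
| None | $1$ | 1 | 1 | $R^A$ |
| Reward | $n(n+1)/2$ | 6 | 55 | $R^P$ |
| Reward, equal treatment of equals | $2^n-1$ | 7 | 1,023 | $R^C$ |
| No poverty trap | $\operatorname{Fub}(n)$ | 13 | 102,247,563 | $R^O$ |

## 4 Linear taxation

We now set aside needs guarantee and the incentive axioms. Under anonymity, MM's case for linear taxation requires far less than additivity.

**Theorem 4.** *Let $n\ge9$, and let $r$ be an integer with $1\le r\le n/4$.*

*(a) Suppose $R$ satisfies anonymity, continuity and $m$-additivity on $\mathcal D$, with $m<\binom nr$. Then there is $\lambda\in\mathbb R^2$ such that, in each problem, $R_i(y,z)-R^\lambda_i(y,z)$ takes a common value for more than $n-r$ agents.*

*(b) The conclusion fails for some anonymous and continuous rule that is $m$-additive on $\mathcal D$ with $m=\sum_{j=0}^r\binom nj\le\frac32\binom nr$.*

The exceptional agents and the common value may vary with the problem, but $\lambda$ does not. For $r=1$ there are no exceptions, and budget balance makes the common value zero. So, for $n\ge9$, anonymity, continuity and $(n-1)$-additivity characterize MM's family.

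## 5 Claims problems

When $0\le Y\le Z$, needs can be read as claims on aggregate income. A **claims problem** (O'Neill, 1982) is a pair $(c,E)$ with $c\in\mathbb R^n_+$ and $0\le E\le c(N)$. These pairs form a convex cone. A **claims rule** $\varphi$ selects awards $0\le\varphi(c,E)\le c$ that add up to $E$. Equal treatment of equals now refers to equal claims.

*Constrained equal awards* gives agent $i$ the amount $\min\{c_i,\tau\}$, and *constrained equal losses* gives her $\max\{c_i-\tau,0\}$. In each case $\tau$ balances the budget. The method of Theorem 1 characterizes these two rules jointly.

**Theorem 5.** *If a continuous claims rule satisfies equal treatment of equals and $m$-additivity, then $m\ge2^n-1$. Exactly two such rules exist for $m=2^n-1$: constrained equal awards and constrained equal losses.*

## 6 Discussion

For $n\ge3$, the bound in Theorem 1(a) needs each of its four axioms. Without reward or without needs guarantee, $R^A$ or $R^L$, respectively, has a single regime. Without equal treatment of equals, Theorem 3 applies. Without continuity, take the rule that applies $R^L$ when $y\ge z$ and $R^A$ otherwise. It is additive on $\{y\ge z\}$ and on each set $\{y_i<z_i\}$, so $n+1$ regimes suffice.

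Like MM, we allow negative incomes. The three lower bounds in Section 3 do not depend on this, as a remark at the end of the Appendix shows.

The number $\chi$ measures how finely circumstances must be distinguished before the timing of assessment becomes irrelevant. It does not measure the size of the discrepancies that timing causes, nor the difficulty of computing a rule. Indeed, $R^C$ is easy to compute.

We leave two questions open. One is the exact threshold in Theorem 4. The other is the minimum of $\chi$ when non-interference is added to the axioms of Theorem 2.

## Appendix

We write $\mathbf 1_S$ for the indicator vector of $S$, $e_i$ for $\mathbf 1_{\{i\}}$, and $X$ for $x(N)$.

### Preliminaries

No regularity was assumed of the regimes. Continuity of the rule supplies it.

**Lemma 1.** *Let $K\subseteq\mathbb R^d$ be a polyhedral convex cone with nonempty interior. Let $f:K\to\mathbb R^n$ be continuous and $m$-additive.*

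*(a) $f(sp)=sf(p)$ for all $s\ge0$ and $p\in K$.*

*(b) There are at most $m$ nonempty open sets $U_t\subseteq K$, whose closures $F_t$ cover $K$, and linear maps $A_t$, such that $f=A_t$ on $F_t$ and on $U_t+U_t$.*

*(c) If the $A_t$ are pairwise distinct, then $U_t$ is the set of interior points of $K$ near which $f=A_t$. It is convex and meets no other $F_{t'}$.*

*Proof.* (a) Taking $p=q$ gives $f(2p)=2f(p)$, and so $f(0)=0$. Infinitely many of the points $2^jp$, $j\ge0$, share a regime. Apply additivity to the first of them and a later one, and divide by a power of 2. This gives $f((1+\varepsilon)p)=(1+\varepsilon)f(p)$ for arbitrarily small $\varepsilon>0$.

The same holds at every positive multiple of $p$. So the continuous function $h(s)=f(sp)/s$ takes the value $h(s)$ again arbitrarily close to the right of each $s>0$. Given $0<s_0<s_1$, the largest $s\in[s_0,s_1]$ with $h(s)=h(s_0)$ must therefore be $s_1$. Hence $h$ is constant.

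(b) By continuity we may replace the regimes by their closures. Let the $U_t$ be their nonempty interiors. A finite union of closed nowhere dense sets is nowhere dense, so $\bigcup_tU_t$ is dense in $K$ and the $F_t$ cover $K$.

On a ball inside $U_t$ we have $f(\frac{p+q}2)=\frac{f(p)+f(q)}2$. By continuity $f$ is affine there, and by (a) it is linear. For $p,q\in U_t$ and small $v$,
$$f(p+v)+f(q)=f(p+q+v)=f(p)+f(q+v).$$
So the linear map is the same near $p$ as near $q$. Call it $A_t$. Then $f=A_t$ on $F_t$ by continuity, and on $U_t+U_t$ by additivity.

(c) Let $O_t\supseteq U_t$ be the open set of interior points near which $f=A_t$. For $t'\ne t$ it misses $U_{t'}$, hence also $F_{t'}$. So it lies in $F_t$, which is contained in the closed regime. Being open, it equals $U_t$. By (a) and (b), $O_t$ is closed under positive scaling and addition, so it is convex. ∎

We call the $A_t$ the **formulas** of $f$. They are exactly the linear maps that agree with $f$ on some nonempty open set.

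We also use a standard subdivision (e.g., Scholtes, 2012). For each pair of distinct formulas $A,A'$, choose a hyperplane containing $\ker(A-A')$. These hyperplanes cut $K$ into finitely many closed, full-dimensional polyhedral cones, called **cells**. In the interior of a cell, distinct formulas take distinct values. By connectedness, $f$ follows one formula on the whole cell. Three facts follow.

- A cell with formula $A$ is covered by the sets $F_t$ with $A_t=A$.
- The formulas of two cells that share a facet agree on a hyperplane, so their difference has rank at most one.
- Any two cells are linked by a chain of cells in which consecutive members share a facet.

In the lower bounds of Theorems 1–3 we may assume $\chi(R)<\infty$. We apply the above to
$$f(x)=R(x,0)\quad\text{on}\quad H=\{x\in\mathbb R^n:X\ge0\}.$$
This map is $\chi(R)$-additive, and its formulas preserve the sum of coordinates. Needs guarantee gives
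$$f(x)\ge0,\qquad\|f(x)\|_1=X.\tag{1}$$

Each of our three rules has the form $z+g(y-z)$ on $\mathcal S$, with $g$ satisfying (1). It therefore guarantees needs and agrees with $R^A$ when $Y=Z$. If $g$ is linear on each of $m$ closed convex cones covering $H$, then the rule is continuous and has $\chi\le m$.

### Proof of Theorem 1

**(a)** For $\emptyset\ne S\subsetneq N$, let $w_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$. By equal treatment of equals and budget balance, there is a real function $\psi$ with
$$f(\mathbf 1+sw_S)=\mathbf 1+\psi(s)w_S\qquad(s\in\mathbb R).\tag{2}$$
The half-line $s>0$ splits into finitely many intervals, on each of which one formula applies and $\psi(s)=a+bs$.

The continuous function $\psi(s)/s$ is positive for small $s>0$, by reward. It tends to $0$ as $s\to\infty$, by (1). So it decreases on one of these intervals, which means that $a>0$ there. Comparing constant terms in (2), the formula $A_S$ on that interval satisfies
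$$A_S\mathbf 1=\mathbf 1+a\,w_S,\qquad a>0.\tag{3}$$
This vector determines $S$. A formula valid at $\mathbf 1$ maps $\mathbf 1$ to itself. So there are at least $2^n-1$ distinct formulas, and $\chi(R)\ge2^n-1$.

As for $R^C$, let $\tau_S(x)=-x(N\setminus S)/|S|$ for nonempty $S$. On the cone
$$\{x\in H:\ x_i\ge\tau_S(x)\text{ for }i\in S,\ \ x_j\le\tau_S(x)\text{ for }j\notin S\},$$
the levy $\tau_S(x)$ balances the budget and $g=P_S$. These cones cover $H$: take $S=\{i:x_i\ge\tau\}$, choosing $\tau=\max_ix_i$ if $X=0$. Equal treatment of equals is clear. Non-interference holds because $\tau=0$ balances the budget when $x\ge0$.

**(b)** *Step 1: the formulas.* By non-interference, the identity $A_N$ is a formula. Together with the $A_S$ from (3), it accounts for all $2^n-1$ formulas. Thus Lemma 1(c) applies, and we index its convex sets as $U_S$ and $F_S$. By (1) and non-interference, $F_N=\mathbb R^n_+$.

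*Step 2: $A_S\mathbf 1=\frac n{|S|}\mathbf 1_S$, and this point lies in $F_S$.* Let $S\ne N$ and consider the line $\mathbf 1+\mathbb Rw_S$. If $F_T$ meets it in a nondegenerate interval, (2) gives $A_T\mathbf 1\in\mathbf 1+\mathbb Rw_S$. So $T\in\{N,S,N\setminus S\}$.

The set $F_N$ covers a bounded segment around $\mathbf 1$. The convex sets $F_S$ and $F_{N\setminus S}$ do not contain $\mathbf 1$, so each covers one of the two remaining half-lines. On the half-line $s\ge n/|S|$, the map $f$ is thus affine and bounded. It is constant, with its initial value $\frac n{|S|}\mathbf 1_S$. The formula used there maps $\mathbf 1$ to this vector, so by (3) it is $A_S$.

*Step 3: if $i\in S$ and $j\notin S$, then $x_i\ge x_j$ on $F_S$.* By Step 2, $U_S$ contains a point with $x_i>x_j$. If the claim failed, convexity would give a point of $U_S$ with $x_i=x_j$. A small move in direction $\mathbf 1$ keeps these two agents equal. It raises $f_i$ and leaves $f_j$ unchanged, contradicting equal treatment of equals.

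*Step 4: $f=R^C(\cdot,0)$.* Let $W=\{x:x_1>\dots>x_n,\ X>0\}$. By Step 3, only the sets $F_{[k]}$ meet $W$. Take $x\in W$ with $x_n<0$, and follow the path $x+s\mathbf 1$ from $s=-X/n$ to $s=-x_n$. Along it, $f$ moves from $0$ to
$$x-x_n\mathbf 1=\sum_{k<n}(x_k-x_{k+1})\mathbf 1_{[k]}.$$
It does so with the velocities $\frac nk\mathbf 1_{[k]}$, $k<n$. In particular, $f_n(x)=0$. These velocities are linearly independent, so the $k$-th is used for a total time of exactly $\frac kn(x_k-x_{k+1})>0$.

Hence, for $k<n$, the open set $U_{[k]}\cap W$ is nonempty. It lies outside $F_N$, so $f_n=0$ on it, and the $n$-th row of $A_{[k]}$ is zero. The same argument applies to every ordering of the agents. Therefore all rows of $A_S$ outside $S$ are zero.

Return to the path. Once velocity $k$ has been used, $f_k$ remains positive, so the path cannot enter $F_{[l]}$ for any $l<k$. The velocities are thus used in the order $1,\dots,n-1$, for the durations found above. This determines $f(x)$.

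By relabelling, non-interference and continuity, the hypotheses determine $f$ on all of $H$. Since $R^C$ satisfies them, $f=R^C(\cdot,0)$. Its $2^n-1$ formulas must be the maps $P_S$.

*Step 5: arbitrary needs.* We first prove an auxiliary fact. Let $H'$ be $H$, or its intersection with an $\ell_1$-ball centred at $0$. Let $g:H'\to\mathbb R^n_+$ be continuous, fix all nonnegative vectors, and satisfy $g(x)\in\{P_Sx:\emptyset\ne S\subseteq N\}$ for each $x$. We claim that $g=f$ on $H'$.

Take $x\in H'$ and $u$ in the simplex $\Delta=\{u\ge0:u(N)=X\}\subseteq H'$. On zero-sum vectors, $P_S$ is an orthogonal projection, so $2P_S-I$ is an isometry. The map $2g-I$ is piecewise affine on the segment from $u$ to $x$, and it fixes $u$. Hence
$$\|2g(x)-x-u\|_2\le\|x-u\|_2,\quad\text{that is,}\quad\langle x-g(x),\,u-g(x)\rangle\le0 .$$
As $g(x)\in\Delta$, it is the point of $\Delta$ nearest to $x$. The same holds for $f(x)$, which proves the claim.

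Now let $G(x,z)=R(x+z,z)-z$ on $H\times\mathbb R^n_+$. By Lemma 1 it has at most $2^n-1$ formulas. Each $P_S$ is the restriction of one of them to $z=0$, because finitely many proper subspaces cannot cover an open set. So the formulas of $G$ are $P_Sx+B_Sz$, for some matrices $B_S$.

Fix $z$. Needs guarantee gives $G(0,z)=0$. By continuity, only formulas with $B_Sz=0$ can apply for $x$ near $0$. The auxiliary fact gives $G(\cdot,z)=f$ near $0$. But $f$ is homogeneous, so it needs every $P_S$ in each neighbourhood of $0$. Hence $B_Sz=0$ for all $S$. Applying the auxiliary fact on $H$ gives $G(\cdot,z)=f$. Thus $R=R^C$ on $\mathcal S$. ∎

### Proof of Theorem 2

By no poverty trap and continuity, $f(x)$ induces the same weak order on $N$ as $x$ whenever $X>0$. Given a weak order, choose a zero-sum vector $w$ that induces it. For all large $s$, a single formula $A$ applies at $\mathbf 1+sw$, so
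$$f(\mathbf 1+sw)=A\mathbf 1+sAw.$$
By (1), $Aw=0$. So $A\mathbf 1$ induces the given weak order. Distinct weak orders yield distinct formulas, and $\chi(R)\ge\operatorname{Fub}(n)$.

As for $R^O$, let $\Omega_k=\omega_1+\dots+\omega_k$, with $\Omega_0=0$. We use two classical facts about the permutohedron (Rado, 1952; Ziegler, 1995). First,
$$\Pi=\{u:\ u(N)=1,\ \ u(S)\le\Omega_{|S|}\text{ for all }S\subseteq N\}.$$
Second, its nonempty faces, including $\Pi$ itself, are in bijection with the weak orders on $N$.

Consider the points with $X=1$ that project into the relative interior of a given face. They form the sum of that relative interior and the normal cone of the face, which is a convex set. On it, the projection is affine. Hence $g$ is linear on the cone spanned by this set and, by continuity and (1), on its closure. These $\operatorname{Fub}(n)$ closed convex cones cover $H$. Anonymity follows from the symmetry of $\Pi$.

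To verify no poverty trap, normalize $X=1$, and let $u=g(x)$ and $x_i>x_j$. If $u_i<u_j$, swapping these coordinates gives a point of $\Pi$ nearer to $x$. Suppose that $u_i=u_j$. For each $S$ containing $i$ but not $j$,
$$2u(S)=u(S\cup\{j\})+u(S\setminus\{i\})\le\Omega_{|S|+1}+\Omega_{|S|-1}<2\Omega_{|S|}.$$
So $u+\varepsilon(e_i-e_j)$ lies in $\Pi$ for small $\varepsilon>0$, and it is nearer to $x$. Hence $u_i>u_j$. ∎

### Proof of Theorem 3

*Step 1: some formula is invertible.* Let $\gamma_0(x)=X$, and let $\gamma_k(x)=x_k-x_{k+1}$ for $1\le k<n$. Consider the cone $W_+=\{x_1\ge\dots\ge x_n\ge0\}$. By budget balance, reward and continuity, $\gamma_k(f(x))$ and $\gamma_k(x)$ are both positive or both zero at each $x\in W_+$.

This cone is a finite union of finitely generated cones on which $f$ is linear. Comparing the two functions on the generators gives constants $c,C>0$ with
$$c\,\gamma_k\le\gamma_k\circ f\le C\,\gamma_k\quad\text{on }W_+ .$$
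Let $x^\varepsilon=\mathbf 1+\sum_{k=1}^{n-1}\varepsilon^k\mathbf 1_{[k]}$. Some formula $A$ applies at $x^\varepsilon$ along a sequence $\varepsilon\downarrow0$. Along that sequence, $\gamma_k(Ax^\varepsilon)$ has exact order $\varepsilon^k$, for $k=0,\dots,n-1$. So the functionals $\gamma_k\circ A$ are linearly independent, and $A$ is invertible.

*Step 2: for $1\le k<n$, at least $k+1$ indices $t$ have $\operatorname{rank}A_t=k$.* We use the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem: if $k$ closed sets cover the unit sphere of $\mathbb R^k$, one of them contains two antipodal points (Matoušek, 2003, Theorem 2.1.1).

By the rank of a cell we mean the rank of its formula. Choose $p$ and $\rho>0$ so that the closed ball of radius $\rho$ around $p$ lies in the interior of a cell of rank $n$.

The kernel of each formula lies in the $(n-1)$-dimensional space $V=\{X=0\}$. If the rank exceeds $k$, the kernel has dimension at most $n-1-k$. So there is a $k$-dimensional subspace $L\subseteq V$ on which all formulas of rank above $k$ are injective. Let $\Sigma$ be its unit sphere. By (1), $f$ is bounded on $p+L$. Hence, for large $M>\rho$, no point $p+M\theta$ with $\theta\in\Sigma$ lies in a cell of rank above $k$.

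The segment from $p$ to $p+M\theta$ meets a cell of rank exactly $k$. To see this, perturb its far endpoint so that the segment misses all pairwise intersections of the hyperplanes defining the cells. The perturbed segment passes from cell to cell through facets. The rank starts at $n$, ends at $k$ or less, and changes by at most one at each crossing. So it takes the value $k$. The union of the cells of rank $k$ is closed, so the original segment meets it too.

Cells are cones. Therefore $\theta+sp$ lies in a cell of rank $k$ for some $s\in[1/M,1/\rho]$. It follows that $\Sigma$ is covered by the closed sets
$$D_t=\{\theta\in\Sigma:\ \theta+sp\in F_t\text{ for some }s\in[1/M,1/\rho]\},\qquad\operatorname{rank}A_t=k .$$
Suppose there are at most $k$ of them. Then some $F_t$ contains both $\theta+sp$ and $-\theta+s'p$. So $(s+s')p$ lies in the closure of the open set $U_t+U_t$, on which $f=A_t$. But near $(s+s')p$, the map $f$ follows an invertible formula. This contradicts $\operatorname{rank}A_t=k<n$.

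Steps 1 and 2 give
$$\chi(R)\ge1+\sum_{k=1}^{n-1}(k+1)=\frac{n(n+1)}2 .$$

*Step 3: $R^P$ attains the bound.* Write $x^k=P_{[k]}x$. As $x^1=Xe_1\ge0$, the rule is well defined, and non-interference is clear. For $k<n$, let
$$v^k=e_{k+1}-\tfrac1k\mathbf 1_{[k]},\qquad a_k=x^{k+1}_{k+1},\qquad\mu_k=\min_{i\le k}x^k_i .$$
The leg of the path from $x^{k+1}$ to $x^k$ consists of the points $x^k+sv^k$, with $s$ running from $a_k$ to $0$. Such a point is nonnegative if and only if $0\le s\le k\mu_k$. In particular, once the path is nonnegative it stays so.

Consider $\mathbb R^n_+$ and, for $1\le i\le k<n$, the closed convex cones
$$K_{k,0}=\{x:\mu_k\ge0,\ a_k\le0\},\qquad K_{k,i}=\{x:x^k_i=\mu_k\ge0,\ a_k\ge kx^k_i\}.$$
There are $n(n+1)/2$ cones in all. They cover $H$: if $x\not\ge0$, the largest $k$ with $x^k\ge0$ has $a_k\notin[0,k\mu_k]$.

On $K_{k,0}$, the first nonnegative point of the leg ending at $x^k$ is $u=x^k$. On $K_{k,i}$, it is $u=x^k+kx^k_iv^k$. In both cases $u$ is linear in $x$, and one of its first $k+1$ coordinates is zero.

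Suppose that an earlier leg contains a nonnegative point $u'$. Then $x^{k+1}\ge0$, so $u=x^{k+1}=P_{[k+1]}u'$. The zero coordinate of $u$ forces $u'_j=0$ for all $j>k+1$, and so $u'=u$. Thus $g(x)=u$, and $g$ is linear on each of the cones. ∎

### Proof of Theorem 4

**(a)** We use the following case of Dixon and Mortimer (1996, Theorem 5.2B). Let $n\ge9$ and $1\le r\le n/4$. If a subgroup of the symmetric group on $N$ has index less than $\binom nr$, then it contains all even permutations of some set $B\subseteq N$ with $|B|>n-r$.

Apply Lemma 1 to $R$ on $\mathcal D$. By anonymity, relabelling the agents turns a formula into a formula. So the permutations that leave a formula $A$ unchanged form a subgroup of index at most $m$. Fix a set $B$ for it as above.

The even permutations of $B$ act transitively on ordered pairs of distinct members of $B$. Hence there are numbers $a,b$ such that
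$$A_i(y,z)-ay_i-bz_i$$
is the same linear function for all $i\in B$.

Let $A$ and $A'$ be the formulas of two cells that share a facet, with associated data $(B,a,b)$ and $(B',a',b')$. For $i,j\in B\cap B'$,
$$(A-A')_i-(A-A')_j=(a-a')(y_i-y_j)+(b-b')(z_i-z_j).$$
Now $|B\cap B'|\ge n-2r+2\ge3$. If $(a,b)\ne(a',b')$, then $A-A'$ has rank at least two, which is impossible. So all cells have the same pair $(a,b)$.

Set $\lambda_1=a$ and $\lambda_2=1-a-b$. Then $R^\lambda_i-ay_i-bz_i$ does not depend on $i$, and the claim follows.

**(b)** Let $s_i=\max\{z_i-\frac Z{r+1},0\}$ and
$$R_i(y,z)=y_i+s_i-\frac1n\sum_js_j .$$
This rule is anonymous and continuous. The set $\{i:s_i>0\}$ has at most $r$ members. The problems that share this set form a convex cone on which $R$ is linear. So $\sum_{j\le r}\binom nj$ regimes suffice. Each term of this sum is at most one third of the next, so the sum is at most $\frac32\binom nr$.

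Suppose the conclusion of (a) held for some $\lambda$. A problem with zero needs and distinct incomes forces $\lambda_1=1$. A problem with distinct needs, all below $Z/(r+1)$, then forces $R^\lambda=R^L$. But for $z=\mathbf 1_{[r]}$, the difference $R_i-y_i$ takes one value for $r$ agents and a different value for the other $n-r$. This is a contradiction. ∎

### Proof of Theorem 5

Apply Lemma 1 to $\varphi$. For nonempty $S$, we have $\varphi(\mathbf 1_S,E)=E\mathbf 1_S/|S|$. Some $F_t$ contains a nondegenerate segment of these problems. The coefficient of $E$ in its formula is then $\mathbf 1_S/|S|$. This gives $2^n-1$ distinct formulas.

Constrained equal losses attains the bound. The cones are defined as in Theorem 1(a), with $\tau_S=(c(S)-E)/|S|$. Passing to the dual rule $c-\varphi(c,c(N)-E)$ preserves all the hypotheses and exchanges the two rules in the statement. So constrained equal awards attains the bound too.

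Now let $m=2^n-1$. Lemma 1(c) applies, and we index formulas and sets by $S$. The set $F_S$ contains a problem with $c=\mathbf 1_S$. Step 3 of Theorem 1(b), with $E$ varied instead of $x$, shows that $c_i\ge c_j$ on $F_S$ whenever $i\in S$ and $j\notin S$.

Fix $c_1>\dots>c_n>c_{n+1}=0$, and raise $E$ from $0$ to $c(N)$. The awards move from $0$ to $c$ with velocities $\mathbf 1_{[k]}/k$. By linear independence, the $k$-th velocity is used for time $k(c_k-c_{k+1})>0$. By convexity, it is used on a single interval.

While velocity $n$ is in use, $\varphi_l-\varphi_{l+1}$ equals $c_l-c_{l+1}$ if velocity $l<n$ came earlier, and $0$ otherwise. This applies on a nonempty open subset of $U_N$, so $A_N$ satisfies one of these two equations identically. Relabelling, for all $i\ne j$,
$$(A_N)_i-(A_N)_j=\epsilon_{ij}(c_i-c_j),\qquad\epsilon_{ij}=\epsilon_{ji}\in\{0,1\}.$$
Summing around any three agents shows that all $\epsilon_{ij}$ are equal. So velocity $n$ comes last for all distinct positive claims, or first for all of them. Duality reverses the order of the velocities, so we may assume that it comes last.

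The smallest claimant then receives nothing while any other velocity is in use. As in Step 4 of Theorem 1(b), the rows of $A_S$ outside $S$ vanish, and the velocities are used in the order $1,\dots,n$. This is the path of constrained equal losses. Continuity extends the equality to all claims problems. ∎

### A remark on nonnegative incomes

Suppose that the axioms of Section 3 and $m$-additivity are imposed only on affordable problems with $y\ge0$. Lemma 1 applies to this cone. Near the problem $(\mathbf 1,\mathbf 1)$, only formulas that map it to $R(\mathbf 1,\mathbf 1)=\mathbf 1$ can apply.

By homogeneity, there is $M\ge1$ such that, for $x\in H$ and $s\ge M\|x\|_1$, the vector $R(x+s\mathbf 1,s\mathbf 1)-s\mathbf 1$ belongs to the finite set $\{A_t(x,0)\}$. It is continuous in $s$, hence independent of $s$. Call it $f(x)$.

Assign $x$ to a regime containing $(x+s\mathbf 1,s\mathbf 1)$ with $s=M\|x\|_1$. By the triangle inequality, $f$ is $m$-additive on $H$. It is continuous and satisfies (1). It inherits equal treatment of equals, reward and no poverty trap whenever $R$ satisfies them. The three lower bounds use nothing else.
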